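# Two consecutive storage requests make first-come-first-served yard crane scheduling hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Galle, Barnhart and Jaillet (2018) proved that, under a convexity condition, their yard crane model reduces to a linear program once the order of the requests and the parking points of the delivering trucks are given. We show that the order alone is not enough. Fix the number of rows, at least two tiers, any relocation weight, and any speeds for which the gantry is no faster loaded than empty. If the number of bays is part of the input and trucks may use any input/output point, then first-come-first-served scheduling is strongly NP-hard in the Asian, double-sided and European configurations. The hard instances have no relocations and at most two consecutive storage requests. Under the Exponential Time Hypothesis, they admit no algorithm with running time $2^{o(N)}$ times a polynomial, where $N$ is the number of requests. Under the convexity condition both bounds are sharp: such instances are polynomially solvable when storage requests are isolated, and in single-exponential time in general.

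For the Asian and double-sided configurations, we also prove an unconditional $2^{\Omega(N/\log N)}$ bound on the size of linear descriptions of the schedules. If long runs of storage requests are allowed, hardness in these two configurations survives when each request may move by $N^{1-\varepsilon}$ places. Our general constructions start from a full block. With the cross-section and speeds of the original simulations and a weight of at least 100, a half-full Asian block is already hard.

**Keywords.** Combinatorial optimization; OR in maritime industry; Yard crane scheduling; Computational complexity; Extended formulations

## 1 Introduction

A yard crane serves trucks that bring containers to a storage block or collect them from it. Its operator makes three decisions: the order of the requests, the input/output (I/O) point at which each truck parks, and the stack on which each incoming or relocated container is placed. The first decision resembles a traveling salesman problem and is the usual explanation for the difficulty of crane scheduling. In practice, however, the order is often simply first-come-first-served (FCFS).

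Galle et al. (2018) combine the three decisions in one integer program. Their main theorem states that, under a convexity condition, the problem becomes a linear program once the order and the parking points of the storage requests are fixed. For each candidate order, their heuristic must therefore still choose the parking points. Enumeration takes up to $M^N$ linear programs for $M$ I/O points, so the heuristic samples instead. It is natural to ask whether a better algorithm or formulation could make this stage exact and polynomial.

This paper shows that it cannot, unless P = NP, and locates the point at which the difficulty begins. When two storage requests are consecutive, the parking point of the second truck links the two placements, because one detour can serve both containers. This link is enough to encode satisfiability on a single row of stacks.

Section 2 recalls the model, and Section 3 reviews related work and lists our contributions. Sections 4 and 5 give the lower bounds for I/O points along the side and at the ends of the block. Section 6 gives the matching algorithms, and Section 7 concludes. Complete proofs are in Appendix B.

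## 2 Problem description

We use the model of Galle et al. (2018). Appendix A collects the assumptions behind our lower bounds.

### 2.1 Problem geometry

A block has $X$ rows, $Y$ bays and $Z$ tiers, and its stacks are the points $(x,y)$ with $1\le x\le X$ and $1\le y\le Y$. The I/O points are:

- $(0,y)$ for every bay $y$, in the *Asian* configuration;
- $(0,y)$ and $(X+1,y)$ for every bay $y$, in the *double-sided* configuration;
- $(x,0)$ and $(x,Y+1)$ for every row $x$, in the *European* configuration.

We call the first two *side configurations*. An empty drive from $s$ to $r$ takes time
$$t^{(E)}_{sr}=\max\{|s_x-r_x|/v^{x,E},\ |s_y-r_y|/v^{y,E}\}.$$
The time $t^{(L)}_{sr}$ of a loaded drive is defined in the same way from $v^{x,L}$ and $v^{y,L}$. We write $e=1/v^{y,E}$ and $\ell=1/v^{y,L}$, and assume $e\le\ell$.

### 2.2 Requests

There are $N$ storage and retrieval requests, indexed by arrival. Together with the relocations that they force, there are $\overline N$ requests. Each takes one crane cycle, consisting of an empty drive and a loaded drive. The loaded drive of request $n$ starts in a set $L_n$ and ends in a set $E_n$. A schedule obeys four rules.

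1. A container is moved only after the container above it.
2. Among storage and retrieval requests, request $n$ is served in a position between $n-\delta_n^-$ and $n+\delta_n^+$. FCFS means that all these *flexibilities* are zero.
3. Nothing is placed on a stack until its lowest requested container has left (constraint (14) of Galle et al.).
4. No stack exceeds $Z$ containers.

A *run* is a maximal sequence of consecutive storage requests in the arrival order.

An instance is *plain of height $h$*, where $2\le h\le Z$, if it has the following properties. Every stack initially holds $h$ containers. Every truck may use every I/O point, and no stack is excluded from the set $E_n$ of a storage request. The first and last requests are retrievals, and the crane starts above the first requested stack. Finally, each stack with a requested container is of one of two kinds.

- A *source* has only its top container requested. Retrieving that container opens a *hole* at tier $h$.
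- A *gate* has its top two containers requested, the upper one first. The lower one is requested after all storage requests. By rule 3, a gate receives no container under FCFS.

Plain instances have no relocations. A *plan* assigns the storage requests to distinct holes, each opened by an earlier request.

### 2.3 Objective function

The objective is the crane time plus $\gamma\ge0$ times the expected number of blocking containers at the end. Let $v^z$ be the harmonic mean of the two hoisting speeds. By Equations (20) and (21) of Galle et al. (2018), the objective equals, up to a constant, the total time of all drives plus a charge
$$\Delta_z=\gamma\Big(1-\frac1z\Big)-\frac{2z}{v^z}$$
for each container stored or relocated at tier $z$. We call this sum the *cost*. Their **Condition (A)** is $\gamma>2Z(Z-1)/v^z$, which says exactly that $\Delta_1<\dots<\Delta_Z$.

In all lower bounds, $X\ge1$, $Z\ge2$, $\gamma$ and the speeds are fixed rational constants. The input lists the stacks and the requests.

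## 3 Literature review and contributions

### 3.1 Complexity of crane scheduling

Hardness results for a single crane usually concern the choice of a route or sequence. Narasimhan and Palekar (2002) prove one for transtainer routing, and Gharehgozli et al. (2014) prove one for sequencing storage and retrieval requests in a block. With two I/O points and given storage locations, Gharehgozli et al. (2017) find an optimal sequence in polynomial time. Boysen and Stephan (2016) survey the warehouse literature, and Stephan and Boysen (2017) classify the corresponding problems in railway yards.

Buckow et al. (2025) study the complexity of choosing the sequence, the I/O points, or both. Their requests are retrievals, so they do not compete for free slots. Tanaka and Araki (2009) treat shared storage with separate input and output points by integer programming.

### 3.2 Problems with a given order

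The Container Relocation Problem is NP-hard for a given retrieval order (Caserta et al., 2012), but its difficulty comes from relocations, which our instances do not have. Free slots also resemble servers. The offline $k$-server problem is a flow problem (Chrobak et al., 1991), whereas a variant that charges the longest of several parallel moves is NP-hard on a line (Lomachenko, 2026).

The closest work is Galle et al. (2018). They attribute part of the difficulty of their model to the parking points, but prove no lower bound. We know of no later complexity result for their problem with a given order.

### 3.3 Contributions to the literature

1. FCFS scheduling is strongly NP-hard in all three configurations, with runs of length at most two and no relocations (Theorems 1 and 4). In the European configuration, one row and two I/O points suffice.
2. Under Condition (A), the run length two is sharp, and so is the bound $2^{\Omega(N)}$ up to the constant in the exponent (Propositions 1 and 2).
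3. In the side configurations, linear descriptions of the schedules need nearly exponential size (Theorem 2). Flexibilities up to $N^{1-\varepsilon}$ do not remove the hardness (Theorem 3).

The crane constructions are the new part. We borrow the normal form of Tovey (1984), color-coding (Alon et al., 1995), and the subset recursion of Held and Karp (1962). Theorem 2 transfers a bound of Göös et al. (2018) through a reduction, as in Avis and Tiwary (2015).

## 4 Lower bounds for the side configurations

### 4.1 Satisfiability as a stock condition

Call a CNF formula *normal* if each variable occurs exactly three times, once with one sign (its *minority* occurrence) and twice with the other. Following Tovey (1984), any formula can be made normal. Replace the $d$ occurrences of a variable by new variables $x_1,\dots,x_d$, and add the clauses $\neg x_i\vee x_{i+1}$, with indices modulo $d$. These clauses force the copies to agree.

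Satisfiability of normal formulas with $\nu$ variables is therefore NP-hard. By the sparsification lemma (Impagliazzo et al., 2001), it cannot be decided in time $2^{o(\nu)}$ under the Exponential Time Hypothesis (ETH).

Let $F$ be normal, with $\nu$ variables, $c$ clauses and $m=3\nu$ occurrences. A *selection* of occurrences is *valid* if it meets every clause and contains no two opposite occurrences of a variable. Given a valid selection, make each minority occurrence true exactly when it is selected. Then all selected occurrences are true, so $F$ is satisfied. Every satisfying assignment arises in this way, from the selection of its true occurrences.

Give each occurrence $o$ two letters, $o^+$ and $o^-$. The letter $o^+$ is *active* if $o$ is selected, and $o^-$ is active otherwise. We form a word by concatenating one block for each clause and one for each variable. A clause with occurrences $o_1,\dots,o_k$ has the block
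$$o_1^+\cdots o_k^+\ \star\ o_1^-\cdots o_k^-\ \underbrace{\star\cdots\star}_{k-1}.$$
A variable with minority occurrence $o$ and other occurrences $p,q$ has the block
$$o^-\,p^-\,\star\,p^+\,q^-\,\star\,q^+\,o^+\,\star .$$
Each letter appears twice in the word, and there are $2m$ stars.

**Lemma 1.** *A selection is valid if and only if every prefix of the word has at least as many active letters as stars.*

### 4.2 The instance

Define
$$\mu=\min_{d\in\{0,1,2,\dots\}}\big(\max\{1/v^{x,L},\ell d\}-ed\big).$$
Let $d_0$ be the least minimizer, and put $\rho=2d_0+\lceil v^{y,E}/v^{x,E}\rceil$. These constants let us compute the drive time exactly.

**Lemma 2.** *Consider an FCFS schedule of a plain instance in a side configuration. Let $y_k$ be the bay of the stack visited in cycle $k$, and let $T_0=(N-1)\mu+1/v^{x,L}$. The total drive time is at least*
$$T_0+e\sum_{k<N}|y_{k+1}-y_k|.$$
*If all visited stacks lie in row 1 and successive ones are at least $\rho$ bays apart, some choice of I/O points gives equality.*

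Take $Y=12m\rho$, and let *position* $p$ denote the stack $(1,p\rho)$. Positions $1,\dots,2m$ and $10m+1,\dots,12m$ are gates. The $8m$ positions between them form one zone of eight positions for each occurrence $o$:

| Offset in the zone | 1, 2 | 3 | 4, 5 | 6 | 7, 8 |
|---|---|---|---|---|---|
| Use | sources for the two appearances of $o^+$ | none | gates | none | sources for the two appearances of $o^-$ |

The requests arrive in three phases.

1. Read the word. For a letter, retrieve from its source. For the $j$-th star, retrieve from gate $j$, store one container, and retrieve from gate $10m+j$.
2. For each occurrence $o$, retrieve from its gate at offset 4, store two containers (*the pair of $o$*), and retrieve from its gate at offset 5.
3. Retrieve the second container of every gate, in the order of the first retrievals.

There are $N=20m$ requests, of which $4m$ are storage requests. The *length* of a plan is the length, in positions, of the walk through the stacks of the successive requests. Let $\Lambda$ be the length of this walk with the storage requests omitted.

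**Lemma 3.** *Every plan has length at least $\Lambda+6m$. A plan of this length puts each pair in the two sources of the inactive letter of its occurrence, for some valid selection. Every valid selection arises from such a plan.*

*Sketch of the proof.* The container of a star can reach any open hole without a detour. A pair has the shortest detour when it fills both sources of one letter. The stars are then left with the holes of the other letters, and Lemma 1 applies. □

### 4.3 Hardness of first-come-first-served scheduling

**Condition (B).** A height $h\in\{2,\dots,Z\}$ satisfies Condition (B) if $\Delta_z-\Delta_h>3e\rho$ for all $z$ with $h<z\le Z$.

The height $h=Z$ satisfies this condition for every $\gamma$. Since
$$\Delta_z-\Delta_h=(z-h)\Big(\frac{\gamma}{hz}-\frac{2}{v^z}\Big),$$
every height satisfies it when $\gamma$ is large enough.

**Theorem 1.** *Fix a side configuration and a height $h$ satisfying Condition (B). Finding an FCFS schedule of minimum cost is strongly NP-hard on plain instances of height $h$ whose runs have length at most two. Under ETH, it cannot be done in time $2^{o(N+Y)}$.*

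*Sketch of the proof.* Condition (B) makes it too expensive to place a container anywhere except in a hole. Lemma 2 converts length into time, and Lemma 3 applies. □

Thus, under Condition (A), the same instances are easy when the parking points are given and hard when they are free.

**Corollary 1.** *Take the Asian configuration with the cross-section and speeds of the simulations of Galle et al. (2018): $X=7$, $Z=4$, $v^{x,E}=v^{x,L}=0.50$, $v^{y,E}=0.37$, $v^{y,L}=0.20$ and $v^z=0.26$. For each $\gamma\ge100$, Theorem 1 holds with $h=2$, so the block is never more than half full.*

*Proof.* Here $d_0=0$, $\rho=1$ and $3e\rho<8.2$. Moreover, $\Delta_3-\Delta_2>8.9$ and $\Delta_4-\Delta_2>9.6$. In our instance, every prefix of the requests has at least as many retrievals as storage requests. □

The range $\gamma\ge100$ includes every weight in those simulations that satisfies Condition (A).

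### 4.4 Size of linear formulations

In the formulation of Galle et al., the binary vector $w$ records the request and the starting point of each cycle. The binary vector $d$ records the drives of each cycle. Let $\mathcal R$ be the convex hull of the vectors $(w,d)$ of all feasible schedules. An *extended formulation* of $\mathcal R$ is a linear system, possibly with extra variables, that projects onto $\mathcal R$. Its size is its number of inequalities. The next result needs no complexity assumption.

**Theorem 2.** *In each side configuration there are infinitely many plain FCFS instances of height $Z$, with runs of length at most two and $Y=O(N)$, for which every extended formulation of $\mathcal R$ has size $2^{\Omega(N/\log N)}$.*

### 4.5 Flexible orders

The hardness does not depend on a rigid order, provided that longer runs are allowed.

**Theorem 3.** *Fix a side configuration and $0<\varepsilon<1$. Minimizing the cost is strongly NP-hard on plain instances of height $Z$. One reduction is correct for every choice of flexibilities $\delta_n^\pm$ between $0$ and $N^{1-\varepsilon}$.*

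*Sketch of the proof.* Replace each request by a large group of copies. Reordering affects only the margins of each group, and Hall's theorem recovers a plan from the remaining cycles. □

## 5 Lower bound for the European configuration

The crane now goes to an end of the block for every request, so the detours of Section 4 are not available. We use a different construction.

Choose the unit of time so that $e\le\ell$ are positive integers. We first work on a line with I/O points at $\pm W$, on which several stacks may share a position. A unit of distance costs $e$ empty and $\ell$ loaded. The *line cost* of a plan is its least travel cost over all choices of I/O points.

Holes occur only at the following positions:

- $2\ell j$ for clause $j$;
- $P_i=2\ell(c+i)$ for variable $i$;
- $P_*=2\ell(c+\nu+1)$ and $Q=-3\ell P_*$.

Put $W=2\ell|Q|$. For hole positions $q<P$, we define two gadgets. Each retrieves from a new gate at $-t$, performs a run, and retrieves from a new gate at $q$.

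- $\mathrm{Single}(q,P)$ stores one container and has $t=P-\dfrac{e(P-q)}{2\ell}$.
- $\mathrm{Double}(q,P)$, defined for $q>0$, stores two containers and has $t=P-\dfrac{e|Q|-eq-2\ell P}{2\ell}$.

The *reduced cost* of a gadget is its travel cost between the two gates, minus $\ell$ times the sum of the positions that it fills.

**Lemma 4.** *In both gadgets, $t$ is an integer and $Q<t\le P$. Among hole positions at most $P$, the reduced cost of $\mathrm{Single}(q,P)$ is minimized exactly at $q$ and at $P$. That of $\mathrm{Double}(q,P)$ is minimized exactly at $(Q,q)$ and at $(P,P)$.*

The requests for the formula $F$ arrive in four phases.

1. Open $\nu$ holes at $Q$, and $|C|-1$ holes at the position of each clause $C$.
2. For $i=1,\dots,\nu$, open two holes at $P_i$. Then perform $\mathrm{Double}(q,P_i)$, $\mathrm{Single}(q',P_i)$ and $\mathrm{Single}(q'',P_i)$. Here $q$ is the position of the clause containing the minority occurrence of variable $i$, and $q',q''$ are those of the clauses containing its other two occurrences.
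3. Open $2\nu$ holes at $P_*$. For each hole opened in phase 1, perform $\mathrm{Single}(q,P_*)$, where $q$ is the position of that hole.
4. Retrieve the second container of every gate.

**Theorem 4.** *In the European configuration, finding an FCFS schedule of minimum cost is strongly NP-hard on plain instances of height $Z$ whose runs have length at most two. Under ETH, it cannot be done in time $2^{o(N)}Y^{O(1)}$.*

*Sketch of the proof.* Every hole must be filled, so cost and total reduced cost differ by a constant. If every gadget attains its minimum, the two holes at $P_i$ go either to the Double or to the two Singles. The other gadgets of variable $i$ use up holes of the clauses in which it is false. Stretching the line turns it into a block. □

For $X=1$ there are two I/O points, and enumerating the parking points takes at most $2^N$ linear programs. Under ETH, only the constant in this exponent can be improved.

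## 6 Matching upper bounds

The following results allow relocations and arbitrary sets $L_n$ and $E_n$.

**Proposition 1.** *Assume Condition (A), and fix an order of the $\overline N$ requests in which each storage request comes first or directly follows a retrieval. Then optimal I/O points and stacks are found by solving one assignment problem.*

The experiments of Galle et al. use the "restricted" rule, under which relocations directly precede the retrieval that needs them. Under this rule, or when there are no relocations, the hypothesis of Proposition 1 says that no two storage requests are served consecutively. Theorems 1 and 4 show that it cannot be relaxed to allow two.

**Proposition 2.** *Under Condition (A), the whole problem, including the choice of the order, can be solved in time $11^{\overline N}$ times a polynomial in the input size. The polytope $\mathcal R$ has an extended formulation within the same size bound.*

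## 7 Conclusion

Under Condition (A), the theorem of Galle et al. (2018) extends to free parking points when storage requests are isolated, and fails to extend once two may be consecutive, unless P = NP. Under ETH, the best worst-case dependence on the number of requests is $2^{\Theta(\overline N)}$, both for the whole problem and for FCFS alone. This justifies treating the choice of parking points as a search problem.

Our results concern exact optimization in long blocks, and they do not rule out approximation schemes. Theorem 4 needs trucks that may use either end of the block. It remains open whether the European configuration is hard when all deliveries arrive at the same end.

## A Assumptions summary

- The parameters $X\ge1$, $Z\ge2$, $\gamma\ge0$ and the speeds are fixed, while $Y$ and $N$ grow.
- The gantry takes time $e$ per bay when empty and $\ell\ge e$ when loaded.
- Schedules obey rules 1–4 of Section 2.2, and trucks may use any I/O point.
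- Theorem 1 allows any initial height satisfying Condition (B). Theorems 2–4 start from a full block.
- Condition (A) is needed only for the algorithms. The lower bounds hold with or without it.

## B Technical proofs

### Proof of Lemma 1

Let $u_o=1$ if $o$ is selected and $u_o=0$ otherwise. Call the number of active letters minus the number of stars in a prefix its *balance*.

Each block contains both letters of each of its occurrences once, and has as many stars as occurrences. Hence the balance is zero at the end of each block, and it suffices to check the balance after each star.

In a clause block, the balance after the first star is $\sum_i u_{o_i}-1$. After the later stars it is $k-2,\dots,0$. In a variable block, the balances after the three stars are $1-u_o-u_p$, $1-u_o-u_q$ and $0$. All these numbers are nonnegative exactly when the selection is valid. □

### Proof of Lemma 2

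An empty drive over $d$ bays takes time at least $ed$. A loaded drive joins a stack to an I/O point, so it crosses at least one row. If it covers $d$ bays, it takes at least $\max\{1/v^{x,L},\ell d\}\ge\mu+ed$.

Before the last loaded drive, the crane makes $N-1$ loaded drives and covers at least $\sum_{k<N}|y_{k+1}-y_k|$ bays. The last loaded drive takes at least $1/v^{x,L}$. This proves the bound.

For equality, use I/O points in row 0. Deliver a container retrieved in cycle $k<N$ at $d_0$ bays from $y_k$, in the direction of $y_{k+1}$. Pick up a container stored in cycle $k$ at $d_0$ bays from $y_k$, in the direction of $y_{k-1}$. Deliver the last container in its own bay.

Since $\rho\ge2d_0$, the gantry moves monotonically from each $y_k$ to $y_{k+1}$. Each loaded drive except the last takes $\mu+ed_0$. An empty drive either stays in its row, or crosses one row while covering at least $\rho-d_0\ge v^{y,E}/v^{x,E}$ bays. In both cases it takes exactly $e$ per bay. □

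### Proof of Lemma 3

Let $1+\omega_o$ be the length of the smallest interval containing the two gates of the zone of $o$ and the two destinations of its pair. A walk between these gates through both destinations has length at least $1+2\omega_o$. By the triangle inequality, the whole walk has length at least
$$\Lambda+2\sum_o\omega_o. \tag{1}$$
This bound holds for arbitrary destinations, measured in units of $\rho$ bays, whether or not they are holes.

On each side of the two gates, the nearest sources lie at distances 2 and 3, and all others lie at distance at least 4. Two distinct holes therefore give $\omega_o\ge3$. Equality holds exactly when they are the two sources of $o^+$ or the two sources of $o^-$. Hence every plan has length at least $\Lambda+6m$.

Suppose that a plan has this length. For each $o$, declare inactive the letter whose sources the pair fills. This defines a selection. The containers of the stars go to distinct, previously opened holes of active letters. So every prefix has nonnegative balance, and the selection is valid by Lemma 1.

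Conversely, take a valid selection. By Lemma 1, we can give the stars, in order, distinct open holes of active letters. Each hole lies between the two gates of the star, so it adds no length. Put each pair in the sources of its inactive letter, which adds 6. This plan has length $\Lambda+6m$. □

### Proof of Theorem 1

Use the instance of Section 4.2 with height $h$, and put
$$C^*=T_0+4m\Delta_h+e\rho(\Lambda+6m).$$

By rule 3, a stored container either fills a hole at tier $h$ or goes to a higher tier. In the second case, Condition (B) says that its charge exceeds $\Delta_h$ by more than $3e\rho$. Let $\pi_o$ be the total excess of the pair of $o$, and let $\pi$ be the total excess in phase 1. By Lemma 2 and (1), every FCFS schedule costs at least
$$T_0+4m\Delta_h+e\rho\Lambda+\pi+\sum_o\big(2e\rho\,\omega_o+\pi_o\big).$$

We bound each term of the last sum.

- If neither container of the pair fills a hole, then $\pi_o>6e\rho$.
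- If exactly one does, then $\omega_o\ge2$ and $\pi_o>3e\rho$, so the term exceeds $7e\rho$.
- If both do, then $\omega_o\ge3$, so the term is at least $6e\rho$.

Thus the cost is at least $C^*$. Equality requires that all stored containers fill holes, so that the schedule follows a plan. By Lemma 2, it also requires that this plan have length $\Lambda+6m$.

Conversely, in such a plan successive requests visit different positions. Lemma 2 then gives a schedule of cost $C^*$.

By Lemma 3, the optimum equals $C^*$ exactly when $F$ is satisfiable. The construction takes polynomial time, all its numbers are polynomially bounded, and $N+Y=O(\nu)$. Both claims follow. □

### Proof of Theorem 2

Göös et al. (2018, Theorem 1 and the remark after it) construct bounded-degree graphs $G$ on $g$ nodes whose independent set polytopes require extended formulations of size $2^{\Omega(g/\log g)}$.

Write a clause $\neg x_i\vee\neg x_j$ for each edge of $G$ and a clause $x_i\vee\neg x_i$ for each node. Make this formula normal, and build the instance of Section 4.2 with $h=Z$. Then $N=\Theta(g)$.

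Every stored container goes to tier $Z$, so the cost is an affine function of $d$. The formula is satisfiable, so the schedules of cost $C^*$ span a nonempty face of $\mathcal R$.

On these schedules, $u_o$ indicates that the first container of the pair of $o$ goes to a source of $o^-$. This is a sum of coordinates of $d$. By Lemma 3 and the proof of Theorem 1, the face therefore maps linearly onto the convex hull of the valid selections.

By Section 4.1, this hull maps affinely onto the convex hull of the satisfying assignments. Keeping one copy of each original variable gives the independent set polytope of $G$. Passing to a face or an affine image does not increase the minimum size of an extended formulation, which proves the theorem. □

### Proof of Theorem 3

Start from the instance of Section 4.2 with $h=Z$. Let $N_0=20m$ be its number of requests, and let $\Lambda^*=\Lambda+6m$. Put
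$$K=(3N_0^2)^{\lceil1/\varepsilon\rceil},\qquad N=KN_0,\qquad \delta=\lfloor N^{1-\varepsilon}\rfloor.$$
Then $2\delta N_0\le 2N_0^2K^{1-\varepsilon}<K$. Let $\kappa=1/v^{x,E}+1/v^{x,L}$, and let $B$ be the least integer with $eB>e(NK+N)+\kappa N$.

Take a full block with $(12m+1)B$ bays. Replace the source or gate at position $p$ by $K$ copies in row 1, in bays $pB+1,\dots,pB+K$. Replace each request by a group of $K$ consecutive requests of the same type. A retrieval group takes one container from each copy of its stack.

A whole retrieval group separates the last storage group from phase 3, and $K>2\delta$. So every storage request is served before all of phase 3. All stored containers therefore fill holes at tier $Z$, and only the drive time can vary.

*Suppose that $F$ is satisfiable.* Copy a plan of length $\Lambda^*$, serve the requests FCFS, and let each truck park in the bay of its stack. This schedule is feasible for all flexibilities. Its drive time is at most
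$$e(B\Lambda^*+NK)+\kappa N. \tag{2}$$

*Suppose that $F$ is unsatisfiable.* Take any schedule that respects flexibilities at most $\delta$. Call cycle $j$ a *core cycle* of group $g$ if
$$(g-1)K+\delta<j\le gK-\delta.$$
The request served in cycle $j$ has an index in $[j-\delta,j+\delta]$. Hence a core cycle of $g$ serves a request of group $g$, and all earlier cycles serve groups at most $g$.

For a storage group $g$, let $\Gamma(g)$ be the set of original holes that have a copy filled in a core cycle of $g$. These holes are opened before request $g$ in the original instance. Each has $K$ copies. So, for every set $A$ of storage groups,
$$K\Big|\bigcup_{g\in A}\Gamma(g)\Big|\ \ge\ (K-2\delta)|A|\ >\ K(|A|-1).$$
By Hall's theorem, the sets $\Gamma(g)$ have distinct representatives. These form a plan, whose integer length is at least $\Lambda^*+1$ by Lemma 3.

For each storage group, choose a core cycle that fills a copy of its representative. For each retrieval group, choose any core cycle. The chosen cycles occur in the order of the groups, so the drive time is at least
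$$e\big(B(\Lambda^*+1)-N_0K\big).$$
By the choice of $B$, this exceeds (2). The instance has polynomial size for fixed $\varepsilon$. □

### Proof of Lemma 4

All hole positions are multiples of $2\ell$, so $t$ is an integer. For a Single, $q<t<P$ because $0<e/(2\ell)\le1/2$. For a Double,
$$e|Q|\ge3\ell P_*\ge eq+2\ell P$$
gives $t\le P$, and $t\ge P-|Q|/2>Q$. In particular, all stacks lie in $[-|Q|,|Q|]$.

We first compute the travel cost between successive stacks at positions $y$ and $y'$.

- *Retrieval, then storage.* Using different ends for the delivery and the pick-up adds an empty drive of cost $2eW$. It saves at most $2\ell|y|\le W$. So both use the same end, and the cost is
$$\min_{\eta=\pm1}\big(\ell(W-\eta y)+\ell(W-\eta y')\big)=2\ell W-\ell|y+y'|.$$
- *Storage, then storage.* The cost is
$$\min_{\eta=\pm1}\big(e(W-\eta y)+\ell(W-\eta y')\big)=(e+\ell)W-|ey+\ell y'|.$$
- *Storage, then retrieval.* The cost is $e|y-y'|$.

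Write $a^+=\max\{a,0\}$, and note that $-|r-t|-r=-t-2(r-t)^+$.

Up to a constant, the reduced cost of a Single that fills position $r$ is
$$g(r)=e|r-q|-2\ell(r-t)^+.$$
It vanishes at $q$ and, by the choice of $t$, at $P$. It is positive for $r<q$. On $[q,P]$ it is concave and $g(t)>0$, so it is positive in the interior. This proves the claim for a Single.

Up to a constant, the reduced cost of a Double that fills $r_1$ and then $r_2$ is
$$G(r_1,r_2)=er_1-2\ell(r_1-t)^++e|r_2-q|-2(er_1+\ell r_2)^+.$$
The only hole position that is not positive is $Q$, so there are three cases.

1. Let $r_1=Q$. Since $Q<t$ and $eQ+\ell P\le0$, we have $G=eQ+e|r_2-q|$. This is at least $eQ$, with equality only for $r_2=q$.
2. Let $r_1>0$ and $r_2=Q$. Then $er_1+\ell Q<0$ and $2\ell(r_1-t)^+\le2\ell(P-t)<e|Q|$. Hence $G>er_1+eq>0>eQ$.
3. Let $r_1,r_2>0$. Then
$$G=-er_1-2\ell(r_1-t)^++e|r_2-q|-2\ell r_2,$$
which strictly decreases in each argument. Its only minimizer is $(P,P)$, where it equals $-eq-2\ell P-2\ell(P-t)=eQ$.

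So the minimum is $eQ$, attained exactly at $(Q,q)$ and $(P,P)$. □

### Proof of Theorem 4

*The line instance.* Let $H$ be the number of holes opened in phase 1. In total there are $H+4\nu$ holes and $H+4\nu$ storage requests. Every plan therefore fills every hole, and the sum of the filled positions is constant. Travel outside the gadgets does not depend on the plan.

When a gadget with parameter $P$ is performed, no hole beyond $P$ has been opened. By Lemma 4, there is an integer $C^*$, computable in polynomial time, such that every plan has line cost at least $C^*$. Equality holds exactly when each gadget uses one of its two minimizers.

Suppose that equality holds. Only the three gadgets of variable $i$ can then fill holes at $P_i$, and both holes are filled. There are two possibilities.

- The Double fills both. The two Singles then fill holes at the clauses of the two majority occurrences.
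- The two Singles fill them. The Double then fills a hole at $Q$ and a hole at the clause of the minority occurrence.

Set variable $i$ so that the occurrences which take a hole at their clause are the false ones. A clause $C$ has only $|C|-1$ holes, so it has a true occurrence. Thus $F$ is satisfiable.

Conversely, given a satisfying assignment, choose for each variable the possibility that corresponds to its value. There are enough holes at $Q$ and at each clause. Each variable fills exactly two holes from phase 1.

In phase 3, let each Single fill its own phase-1 hole if that hole is still empty, and a hole at $P_*$ otherwise. Exactly $2\nu$ Singles go to $P_*$. This plan has line cost $C^*$.

*The block.* For an integer $B>N$, take a full block with $Y=2WB-1$ bays, so that the I/O points lie in bays $0$ and $2WB$. Give each source or gate at position $p$ its own stack in row 1, among the bays
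$$(p+W)B+1,\dots,(p+W)B+N.$$
These ranges are disjoint for distinct $p$, and they lie inside the block because $|p|\le W/2$.

An FCFS schedule is a plan together with a choice of I/O points. All its stored containers go to tier $Z$, so only the drive time varies. The time of each drive differs from $B$ times its cost on the line by at most
$$\ell N+X/\min\{v^{x,E},v^{x,L}\}.$$
Over all $2N$ drives, the difference is at most $\kappa N^2$, where $\kappa\ge1$ is an integer depending only on the fixed parameters. Take $B=2\kappa N^2+1$.

Line costs are integers. If $F$ is satisfiable, the least drive time is at most $BC^*+\kappa N^2$. Otherwise it is at least $B(C^*+1)-\kappa N^2$, which is larger. Since $N=O(\nu)$ and $Y$ is polynomial in $\nu$, both claims follow. □

### Proof of Proposition 1

Call a storage or relocation request a *placement*. Let $\widetilde z_r$ be the height of stack $r$ once its requested and blocking containers have left. A *slot* is a pair $(r,z)$ with $\widetilde z_r<z\le Z$, and its charge is $\Delta_z$.

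Under Condition (A), any $j$ distinct slots of a stack cost at least as much as its lowest $j$ slots. We may therefore assign placements to arbitrary distinct slots, regardless of the order in which they are filled. This does not change the optimum, and it enforces rule 4.

Let $s_k$ be the starting stack of cycle $k$ when that cycle is a retrieval or a relocation. By hypothesis, a placement is never followed by a storage request. So a placement in cycle $k$ on stack $r$ is followed by a drive of time $t^{(E)}_{r s_{k+1}}$, or by nothing if $k=\overline N$.

For a relocation, add $t^{(L)}_{s_k r}$ to this time. For a storage request with $k>1$, add
$$\min_{i,\sigma}\big(t^{(L)}_{s_{k-1}i}+t^{(E)}_{i\sigma}+t^{(L)}_{\sigma r}\big),$$
where $i$ ranges over the delivery points of the preceding retrieval and $\sigma$ over the parking points of the storage request. For $k=1$, use the initial position of the crane in place of $i$ and omit the first term.

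These expressions involve disjoint sets of drives and I/O choices. The remaining drives do not depend on the placements and are optimized separately. Given the order, rule 3 and the sets $E_n$ only forbid certain placement–slot pairs. What remains is an assignment problem. □

### Proof of Proposition 2

Use slots as in the preceding proof. Let $U$ be the set of slots and $k\le\overline N$ the number of placements. Naor et al. (1995) construct $\exp(k)\,k^{O(\log k)}\log|U|$ colorings $U\to\{1,\dots,k\}$ such that every $k$-subset of $U$ receives distinct colors in at least one of them. Their construction time exceeds this number by only a polynomial factor.

For each coloring, build an acyclic network with nodes $(A,C,r)$. Here $A$ is the set of served requests, $C$ is the set of used colors, and $r$ is the position of the crane.

An arc serves a request $n\notin A$ from some $s\in L_n$ to some $r'\in E_n$. If $n$ is a placement, the arc also chooses a slot $(r',z)$ whose color is not in $C$. The head of the arc records the new request, color and position. Its length is $t^{(E)}_{rs}+t^{(L)}_{sr'}$, plus $\Delta_z$ for a placement. We keep only the arcs allowed by rules 1–3, which can be checked from $A$, $n$ and $r'$.

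Every path that starts at the initial state and serves all requests is a feasible schedule with distinct slots. Every feasible schedule is such a path for some coloring. Shortest paths therefore solve the problem. The total size of the networks is
$$2^{\overline N}\,2^k\exp(k)\,k^{O(\log k)}$$
times a polynomial, and $4\exp(1)<11$.

Finally, $(w,d)$ is a linear function of the arc incidence vector of a path. Thus $\mathcal R$ is the convex hull of a union of linear images of path polytopes, each described by flow equations and one inequality per arc. The disjunctive formulation of Balas (1998) describes this hull with the sum of these sizes plus one inequality per coloring. □
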